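\documentclass{amsart}
\usepackage{amssymb,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\DeclareMathOperator{\sign}{sign}

\title[Stochastic gradient descent creates memory]{Stochastic gradient descent creates memory: global convergence of mean-field RNNs from i.i.d.\ initialization}
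\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An infinitely wide Elman-type Recurrent Neural Network (RNN) in the mean-field regime has no memory when its recurrent weights are i.i.d.\ and centered. For targets as simple as a delayed copy, gradient descent never leaves this state. We prove that stochastic gradient descent (SGD) does leave it, and goes on to reach the global optimum. For sequences of bounded, variable length over a finite alphabet, noisy labels and a saturating activation, plain SGD on all the weights converges to the Bayes risk with high probability. This holds for every target and every sufficiently large width, at a rate independent of the width. The initialization can be standard Gaussian, no weight is truncated, and convergence of the dynamics is not assumed.
\end{abstract}

\maketitle

\section{Introduction}

A recurrent neural network \cite{elman} reads a sequence one element at a time and must keep, in its hidden state, whatever it will need later. A theory of its training should explain how this memory is acquired. The question is sharpest for wide networks in the mean-field regime, where features move during training and the recurrent matrix is normalized by the width. If the entries of that matrix are i.i.d.\ and centered, they average out, and the untrained network sees only its last input.

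Agazzi, Lu and Mukherjee \cite{ALM} developed the mean-field theory of Elman-type RNNs and identified this bottleneck. To avoid it they assume a correlated initialization whose rows and columns have full support in a ball of functions, so that the network is already universal before training. They also truncate the recurrent weights, replace the algorithm by its averaged gradient flow, and assume that the flow converges. They then ask whether the initialization can be replaced by a practical one, and what happens with finite samples and finite step sizes.

This paper shows, for sequences over a finite alphabet, that the second question contains the answer to the first. The averaged dynamics can indeed fail from i.i.d.\ weights. The stochastic algorithm succeeds for every target, even with arbitrarily small step sizes, because its individual steps build a universal memory that later training cannot erase.

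\subsection{Previous results}

The mean-field description of shallow networks is due to \cite{CB,MMN,RVE,SS}. For the noiseless flow, the general optimality theorems \cite{CB,woj,PPP} are conditional: if the dynamics converge, then the limit is a global minimizer. The multilayer theory of Nguyen and Pham \cite{NP,PN}, on which \cite{ALM} builds, is conditional in the same way. It covers i.i.d.\ weights up to three layers, and uses correlated weights (\emph{bidirectional diversity}) at larger depth. Unconditional rates are known when only part of a deep network is trained \cite{CVB}.

The degeneracy of deep mean-field networks with i.i.d.\ weights is analyzed in \cite{AOY,NP,HCG}. Remedies include initial learning rates that diverge relative to the mean-field ones \cite{HCG}, and the larger initial variance of the maximal update parametrization \cite{YH}. In the latter, features of feedforward networks stay linearly independent at finite times, which again yields a conditional optimality theorem \cite{CYZG}. Standard convergence guarantees for nonlinear RNNs work near the initialization or in a kernel limit \cite{ALS,CE,LSS}. Such arguments cannot apply here, since the initial tangent kernel sees only the last two inputs.

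Noise is known to move SGD away from strict saddles \cite{GHJY}. Isotropic Langevin noise gives convergence up to a loss floor for shallow mean-field networks \cite{MMN}, and for deep networks with a nondegenerate initial kernel \cite{TGHSS}. Our noise comes only from sampling the data. It is shared by all neurons, and it acts only along the current tangent features.

Two classical ideas enter our proof: Novikoff's bound for the perceptron \cite{nov}, and the derivation of convergence from a lower bound on a Gram matrix, as in \cite{DZPS}. The martingale estimates are standard in stochastic approximation \cite{borkar}.

\subsection{Contributions}

We prove the following.
\begin{enumerate}
\item SGD from i.i.d.\ initialization converges to the Bayes risk for every target, in the mean-field limit and at every sufficiently large finite width (Theorem~\ref{t:main}). All weights are trained simultaneously with one step-size schedule. The recurrent weights may even start at zero.
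\item After finitely many steps, the hidden states of distinct input sequences are linearly independent, uniformly over all later times and all large widths. Expressivity is thus produced by training.
\item For centered initializations and an explicit class of targets, full-batch gradient descent on the same infinite-width network never moves (Proposition~\ref{p:stuck}). Averaging the algorithm therefore changes what can be learned.
\end{enumerate}
To our knowledge, this is the first global convergence theorem for nonlinear mean-field RNNs with light-tailed i.i.d.\ recurrent weights and arbitrary finite memory length. Weight sharing is what drives the proof: each neuron has an output weight, which amplifies its updates, and also feeds the next time step. The restrictions of our setting are listed in Remark~\ref{r:scope}.

Section~\ref{s:notation} defines the model. Section~\ref{s:results} states the results and describes the argument, Section~\ref{s:examples} gives examples, and Section~\ref{s:conclusions} concludes. Complete proofs are in the appendix.

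\section{Notation}\label{s:notation}

\subsection{Predictors}

Let $\cA\subset[0,\infty)^d$ be a finite set with at least two elements, called \emph{letters}. One-hot encodings are of this form, and so is any finite subset of $\R^d$ after a translation. We write $\hat x=(x,1)\in\R^{d+1}$, the last coordinate providing a bias.

A sample is a pair $(X,Y)$, where $X$ is a random word over $\cA$ of length between $1$ and $L$, and $Y$ is a real label. For a word $v$, let $x_v$ be its last letter and $v^-$ its \emph{parent}, the possibly empty word obtained by deleting that letter. Set $\nu_v=\PP(X=v)$ and $V=\{v:\nu_v>0\}$.

\begin{assumption}\label{a:data}
The set $V$ contains all one-letter words, and all nonempty prefixes of its elements.
\end{assumption}

This holds for windows of any stationary process that uses every letter, if the window length is drawn independently and can take each value $1,\dots,L$.

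\subsection{Loss function}

\begin{assumption}\label{a:loss}
One of the following holds.
\begin{enumerate}
\item[a)] $\ell(f,y)=\log(1+e^f)-yf$, $Y\in\{0,1\}$, and $0<\PP(Y=1\mid X=v)<1$ for all $v\in V$.
\item[b)] $\ell(f,y)=\frac12(f-y)^2$, $\E Y^2<\infty$, and for all $v\in V$ the support of $Y$ given $X=v$ is unbounded above and below.
\end{enumerate}
\end{assumption}

The function $\ell_v(f)=\E[\ell(f,Y)\mid X=v]$ has a unique minimizer $F_v^*$. The target $F^*\in\R^V$ is arbitrary. For a network with weights $W$ and outputs $F_v(W)$, the excess population risk is
\[
\cL(W)=\sum_{v\in V}\nu_v\big(\ell_v(F_v(W))-\ell_v(F^*_v)\big).
\]

\subsection{RNN structure}

Following \cite{NP,ALM}, we index neurons by a probability space $(\Omega,P)$. The weights $W=(w,J,a)$ consist of input weights $w\in L^2(P;\R^{d+1})$, recurrent weights $J\in L^2(P\otimes P)$ and output weights $a\in L^2(P)$. These are $W_{xh},W_{hh},W_{hy}$ in \cite{ALM}. Norms $\|\cdot\|$ and inner products refer to these Hilbert spaces. The kernel $J$ acts by $(J\phi)(\theta)=\int J(\theta,\theta')\phi(\theta')P(d\theta')$. The network is
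\begin{equation}\label{e:rnn}
\phi_\emptyset=0,\qquad h_v=w\cdot\hat x_v+J\phi_{v^-},\qquad \phi_v=\sigma(h_v),\qquad F_v=\ip{a}{\phi_v}.
\end{equation}
The uniform measure on $\{1,\dots,n\}$ gives the Elman network of width $n$, with a factor $1/n$ in front of the recurrent and output weights. We measure expressivity by
\[
\Lambda(W)=\text{the smallest eigenvalue of the matrix }\big(\ip{\phi_u}{\phi_v}\big)_{u,v\in V}.
\]

\subsection{Initialization and coupling procedure}

At width $n$, the vectors $\theta_i=(a_0(i),w_0(i))$ are i.i.d.\ with law $\rho$ on $\R^{d+2}$. Independently, the entries $J_0(i,j)$ are i.i.d.\ with law $\rho_h$ and mean $m$. The mean-field network, for which we write $n=\infty$, has
\[
(\Omega,P)=(\R^{d+2},\rho),\qquad (a_0(\theta),w_0(\theta))=\theta,\qquad J_0\equiv m.
\]
Networks of different widths are coupled by training them on the same samples.

\subsection{Training dynamics}

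Let $(X_t,Y_t)_{t\ge0}$ be i.i.d.\ copies of $(X,Y)$, independent of the initialization. Writing $\ell'=\partial_f\ell$, SGD is the recursion
\begin{equation}\label{e:sgd}
W_{t+1}=W_t-\eta_t\,r_t\,\nabla F_{X_t}(W_t),\qquad r_t=\ell'(F_{X_t}(W_t),Y_t),\qquad \eta_t=\beta\gamma_t.
\end{equation}
Here $\beta,\gamma_t\in(0,1]$ are deterministic, and $\nabla$ is the $L^2$ gradient, given in \eqref{e:grad}. At width $n$ it is the Euclidean gradient multiplied by $n$ for $w$ and $a$, and by $n^2$ for $J$, which is the usual mean-field scaling. We write $W_t^n$ when the width matters, and put $S_t=1+\sum_{s<t}\gamma_s$.

\section{Optimality results}\label{s:results}

\begin{assumption}\label{a:model}\leavevmode
\begin{enumerate}
\item[a)] {\rm Activation:} $\sigma$ is nondecreasing with a Lipschitz derivative, and for some $R>0$ it equals $-1$ on $(-\infty,-R]$ and $1$ on $[R,\infty)$.
\item[b)] {\rm Initialization:} $\rho$ and $\rho_h$ have finite fourth moments, and $\rho$ has full support.
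\item[c)] {\rm Step sizes:} $S_t\to\infty$, and $\sum_t\gamma_t^2S_t^{p+k}<\infty$ for some $k>2L+1$, where $p=10L(L+2)$.
\end{enumerate}
\end{assumption}

In a), $\sigma$ may agree with $\tanh$ on any prescribed compact interval. Part b) asks for no diversity of the recurrent weights. It covers Gaussian weights of any positive variances, and also $J_0=0$. Part c) holds for $\gamma_t=1/(t+1)$, with any $L$ and $k$.

\begin{remark}\label{r:scope}
Our results do not contain those of \cite{ALM}, which allow continuous inputs, a single window length, noiseless labels and $\sigma=\tanh$. We need a finite alphabet, windows of every length (with arbitrarily small probabilities), noisy labels and exact saturation. Noiseless labels can be handled by adding Gaussian noise of arbitrarily small variance, which changes neither $F^*$ nor $\cL$. In exchange, we dispense with correlated initialization, truncation, deterministic inputs and the assumption that training converges.
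\end{remark}

\subsection{Convergence}

The first result is routine. It identifies the mean-field network as the limit of the finite ones.

\begin{theorem}\label{t:limit}
Under Assumptions~\ref{a:data}--\ref{a:model}, for each fixed $t$ we have $\cL(W^n_t)\to\cL(W^\infty_t)$ and $\Lambda(W_t^n)\to\Lambda(W_t^\infty)$ in probability as $n\to\infty$.
\end{theorem}

\subsection{Optimality}

We first make the bottleneck of \cite{ALM} precise. Let $\bar X$ consist of the last two letters of $X$, with $\bar X=X$ for one-letter words.

\begin{proposition}\label{p:stuck}
Let $n=\infty$ and $m=0$, and let $a_0$ be centered and independent of $w_0$. If $\E[\ell'(0,Y)\mid\bar X]=0$, then $\nabla\cL(W_0)=0$. Hence $W_0$ is an equilibrium of the gradient flow, and gradient descent on $\cL$ stays at $W_0$ for every choice of step sizes.
\end{proposition}

Our main result applies to all targets, including these.

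\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:data}--\ref{a:model} hold and let $\delta>0$. There is $\beta_0>0$ such that for every $\beta\in(0,\beta_0]$ there exist finite $n_0,T,D$ and $\lambda>0$ with the following property. For every width $n_0\le n\le\infty$, with probability at least $1-\delta$,
\[
\cL(W^n_t)\le D\,S_t^{-k}\quad\text{for all }t\ge0,\qquad\qquad \Lambda(W^n_t)\ge\lambda\quad\text{for all }t\ge T.
\]
\end{theorem}

For example, fix $\eps\in(0,1)$ and take $\gamma_t=(t+1)^{-\alpha}$ with $\alpha<1$ close enough to $1$. Then $k=(1-\eps)/(1-\alpha)$ is allowed, and the excess risk is $O(t^{-1+\eps})$ uniformly in the width. The proof gives no explicit bound on $n_0$, $T$, $D$ or $\lambda$.

The main work is to bound $\Lambda$ from below at infinite width. Call a neuron \emph{frozen} if, from some time on, it is saturated on every word with a fixed pattern of signs. At initialization, the available patterns depend only on the last letter. We show in three steps that SGD creates frozen neurons whose patterns span $\R^V$.

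First, consider neurons with a very large output weight $M$ and incoming weights of order $M$. On that scale, such a neuron ignores every sample except those on its decision boundary. A sample on the boundary moves it along the sample's feature vector, in a direction set by the label noise. A connectedness argument shows that every finite sequence of such moves along the observed samples is performed by some neurons (Lemma~\ref{l:kick}).

Second, a new neuron must remain saturated although the features it reads keep changing, and we do not know that they converge. The neurons that are already frozen certify that a separator exists which is valid at all late times. SGD cannot copy this separator, since each update involves the whole hidden state. Its existence does, however, bound the total length of the corrections that a neuron can need, as in the perceptron theorem. The corrections therefore end, and a set of neurons of positive measure freezes with a new pattern (Lemma~\ref{l:perceptron}).

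Third, by weight sharing, the new frozen neurons belong to the hidden state that is read at the next time step. They certify separators that look one letter further into the past, and induction completes the construction (Proposition~\ref{p:span}). A local estimate, uniform in the width, then transfers the result to finite networks.

\section{Examples}\label{s:examples}

\begin{example}[Parity and delayed copy]
Let $X$ consist of i.i.d.\ fair bits, with length uniform in $\{1,\dots,L\}$ and $L\ge3$. On words of length at most two, let $Y$ be a fair coin. On longer words, let $Y$ be the parity of $X$, or alternatively its first bit, flipped with probability $1/4$. Use the logistic loss and independent standard Gaussian weights. Since $\E[Y\mid\bar X]=1/2$, the mean-field network trained by gradient descent predicts at chance forever. Trained by SGD as in Theorem~\ref{t:main}, it converges to the Bayes predictor.
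\end{example}

\begin{example}[Dynamical systems]
Observe a stationary orbit of a map, as in \cite{ALM}, through a finite partition with at least two cells, all of positive measure. Let $X$ be a window of random length of the one-hot coded orbit. Let $Y=G+\xi$, where $G$ is any square-integrable function of the orbit and $\xi$ is independent centered Gaussian noise. With the square loss, SGD learns $\E[G\mid X]$. No mixing or invertibility of the map is needed.
\end{example}

\section{Conclusions}\label{s:conclusions}

The memory bottleneck of i.i.d.\ mean-field RNNs can stop the averaged dynamics, but in our setting it never stops SGD. Sampling noise, weight sharing and unbounded output weights together produce the expressivity that earlier work had to build into the initialization.

The frozen neurons in our proof lie far in the tails of the initialization. They certify convergence, but need not be the ones that do most of the learning at moderate width. Explicit bounds on the width and on the time needed to form a memory remain open. So do the cases of exact $\tanh$, continuous inputs and windows of one fixed length.

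\appendix

\section{Computation of the updates}\label{s:updates}

Assumptions~\ref{a:data}--\ref{a:model} are in force throughout the appendix. Fix $v\in V$. For the nonempty prefixes $u\preceq v$, define the backpropagated signals
\[
q_v=a,\qquad \Gamma_u=\sigma'(h_u)\,q_u,\qquad q_{u^-}(\theta)=\ip{J(\cdot,\theta)}{\Gamma_u}\quad(u^-\ne\emptyset).
\]
The components of the gradient are
\begin{equation}\label{e:grad}
\nabla_wF_v=\sum_{u\preceq v}\Gamma_u\hat x_u,\qquad \nabla_JF_v(\theta,\theta')=\sum_{u\preceq v}\Gamma_u(\theta)\phi_{u^-}(\theta'),\qquad\nabla_aF_v=\phi_v,
\end{equation}
and $\nabla\cL=\sum_v\nu_v\ell_v'(F_v)\nabla F_v$.

\begin{proof}[Proof of Proposition~\ref{p:stuck}]
Since $J_0=0$, we have $h_v=w_0\cdot\hat x_v$ and $F_v(W_0)=0$. Also $\Gamma_u=0$ for every proper prefix $u$ of $v$. By \eqref{e:grad}, $\nabla F_X(W_0)$ is a function of $\bar X$. Hence $\nabla\cL(W_0)=\E[\ell'(0,Y)\nabla F_X(W_0)]=0$.
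\end{proof}

Define the envelope
\[
e(\theta)=1+|a_0(\theta)|+\|J_0(\theta,\cdot)\|+\|J_0(\cdot,\theta)\|,
\]
and call $W_0$ \emph{$K$-bounded} if $\int e^3dP\le K$. In this section and the next, $W_0$ is a fixed $K$-bounded initial condition, at any width $n\le\infty$. Constants $C$ depend only on the data law, $\ell$, $\sigma$, $(\gamma_t)$, $k$ and $K$. Constants $C_B,c_B$ may also depend on a parameter $B\ge1$. None depends on $n$ or $\beta$.

Both losses satisfy $0<\ell_v''\le1$ and $\E[\ell'(F_X,Y)^2]\le C(1+\cL)$. If $\cL\le B$, the outputs lie in a compact interval, on which each $\ell_v$ is strongly convex. Keeping only the $a$-component of the gradient, and using Assumption~\ref{a:loss}, we obtain
\begin{equation}\label{e:loss}
\cL\le B\quad\Longrightarrow\quad \|\nabla\cL\|^2\ge c_B\Lambda\cL\quad\text{and}\quad\PP\big(X=v,\ \pm\ell'(F_v,Y)>0\big)\ge c_B\quad(v\in V).
\end{equation}

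\begin{lemma}\label{l:taylor}
For all weights $W,W'$ and all $u\preceq v$,
\begin{equation}\label{e:lip}
\|\phi_v(W')-\phi_v(W)\|\le C(1+\|J\|)^L\|W'-W\|,\qquad \|\Gamma_u\|+\|\nabla F_v\|\le C(1+\|a\|+\|J\|)^L.
\end{equation}
Suppose moreover that $|a(\theta)|$, $\|J(\theta,\cdot)\|$ and $\|J(\cdot,\theta)\|$ are at most $Ae(\theta)$ for all $\theta$, where $A\ge1$. Then for every $\xi\in\R$ and $v_0\in V$,
\begin{equation}\label{e:taylor}
\cL(W-\xi\nabla F_{v_0})\le\cL(W)-\xi\ip{\nabla\cL}{\nabla F_{v_0}}+C(1+\cL(W))A^{5L}\xi^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ denote increments from $W$ to $W'$. Then
\begin{equation}\label{e:dh}
\Delta h_u=\Delta w\cdot\hat x_u+\Delta J\,\phi_{u^-}(W')+J\Delta\phi_{u^-}.
\end{equation}
Since $|\sigma|\le1$ and $\sigma'$ is bounded, both bounds in \eqref{e:lip} follow by induction along the word.

Now let $W'=W-\xi\nabla F_{v_0}$. For any word, the backward recursion gives $|q_u|\le CA^Le$ pointwise. Thus $|\Delta a|\le|\xi|$ and $|\Delta w(\theta)|+\|\Delta J(\theta,\cdot)\|\le C|\xi|A^Le(\theta)$. By \eqref{e:dh}, $|\Delta h_u|\le C|\xi|A^{2L-1}e$, and so $|\Delta F_v|\le C|\xi|A^{2L}$.

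For $u\preceq v$, Taylor's formula for $\sigma$ and \eqref{e:dh} give
\[
\ip{q_u}{\Delta\phi_u}=\ip{\Gamma_u}{\Delta w\cdot\hat x_u+\Delta J\phi_{u^-}}+\ip{q_{u^-}}{\Delta\phi_{u^-}}+\ip{\Gamma_u}{\Delta J\Delta\phi_{u^-}}+O\Big(\int|q_u||\Delta h_u|^2dP\Big),
\]
where terms containing $\Delta\phi_\emptyset$ are zero. The last two terms are $O(\xi^2A^{5L})$ because $\int e^3dP\le K$. Sum over $u\preceq v$ and use $\Delta F_v=\ip{\Delta a}{\phi_v}+\ip{\Delta a}{\Delta\phi_v}+\ip{q_v}{\Delta\phi_v}$. This yields $\Delta F_v=\ip{\nabla F_v}{\Delta W}+O(\xi^2A^{5L})$. Finally, $\ell_v''\le1$ and $|\ell_v'(F_v)|\le C(1+\cL)$ give \eqref{e:taylor}.
\end{proof}

\section{Stability of the dynamics}\label{s:stability}

Let $\cF_t$ be generated by the samples before time $t$. Write $\cL_t=\cL(W_t)$, $\nabla\cL_t=\nabla\cL(W_t)$ and $G_t=r_t\nabla F_{X_t}(W_t)$, so that $\E[G_t\mid\cF_t]=\nabla\cL_t$. Let $\tau$ be the first $t$ at which
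\begin{equation}\label{e:tau}
\cL_t>B,\qquad\text{or}\qquad\|W_t-W_0\|>BS_t,\qquad\text{or}\qquad\sum_{s<t}\eta_s|r_s|S_s^{-2}>B.
\end{equation}

\begin{lemma}\label{l:stable}
There is $\beta_0=\beta_0(K,B)>0$ such that $\PP(\tau<\infty)\le C/\sqrt B$ for all $\beta\le\beta_0$. Moreover, almost surely on $\{\tau=\infty\}$, $\|\phi_v(W_{t+1})-\phi_v(W_t)\|\to0$ for all $v\in V$.
\end{lemma}

\begin{proof}
Let $t<\tau$. At all times $s\le t$ we have $\|a_s\|+\|J_s\|\le C_BS_t$, hence $\|\Gamma_u\|\le C_BS_t^L$. Also $\sum_{s<t}\eta_s|r_s|\le BS_t^2$. Using \eqref{e:grad}, we obtain successively, at all times $s\le t$,
\[
|a_s(\theta)|+\|J_s(\cdot,\theta)\|\le C_BS_t^{L+2}e(\theta),\qquad|\Gamma_u(\theta)|\le C_BS_t^{2L+2}e(\theta),\qquad\|J_s(\theta,\cdot)\|\le C_BS_t^{2L+4}e(\theta).
\]
So Lemma~\ref{l:taylor} applies with $A=C_BS_t^{2L+4}$. On $\{t<\tau\}$ it gives
\begin{equation}\label{e:descent}
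\E[\cL_{t+1}\mid\cF_t]\le\cL_t-\eta_t\|\nabla\cL_t\|^2+C_B\eta_t^2S_t^p,\qquad\E[\|G_t\|^2\mid\cF_t]\le C_BS_t^{2L}.
\end{equation}
Choose $\beta_0$ so that $C_B\sum_t\eta_t^2S_t^p\le1$. The process
\[
\cL_{t\wedge\tau}+\sum_{s<t\wedge\tau}\eta_s\|\nabla\cL_s\|^2+C_B\sum_{s\ge t}\eta_s^2S_s^p
\]
is a nonnegative supermartingale starting below $C$. Hence the first condition in \eqref{e:tau} triggers $\tau$ with probability at most $C/B$, and $I=\sum_{s<\tau}\eta_s\|\nabla\cL_s\|^2$ satisfies $\E I\le C$.

The martingale $N_t=\sum_{s<t\wedge\tau}\eta_s(G_s-\nabla\cL_s)$ satisfies $\E\sup_t\|N_t\|^2\le4$ by Doob's inequality. For $t\le\tau$ we have $\|W_t-W_0\|\le\sqrt{S_tI}+\|N_t\|$. So the second condition triggers $\tau$ with probability at most $C/B^2$.

Since $S_{s+1}\le2S_s$, we have $\sum_s\gamma_sS_s^{-2}\le2$. Therefore $\E\sum_{s<\tau}\eta_s|r_s|S_s^{-2}\le C\sqrt B$, and the third condition triggers $\tau$ with probability at most $C/\sqrt B$.

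Lastly, \eqref{e:lip} and \eqref{e:descent} give $\E\sum_{t<\tau}\|\phi_v(W_{t+1})-\phi_v(W_t)\|^2\le C_B\sum_t\eta_t^2S_t^{4L}<\infty$.
\end{proof}

The next lemma turns a bound on $\Lambda$ into a rate, and shows that at late times such a bound is likely to persist. Put $U_t=S_t^k\cL_t$.

\begin{lemma}\label{l:local}
Let $\lambda>0$. There is $T_0=T_0(K,B,\beta,\lambda)$ such that the following holds for $T\ge T_0$ and $\tau'=\tau\wedge\inf\{t\ge T:\Lambda(W_t)<\lambda\}$. On $\{T<\tau\}$, for every $D>0$,
\begin{equation}\label{e:rate}
\PP\Big(\sup_{T\le t<\tau'}U_t>D\Bigm|\cF_T\Big)\le\frac{U_T+C_B}{D}.
\end{equation}
On $\{T<\tau,\ \Lambda(W_T)\ge2\lambda\}$,
\begin{equation}\label{e:persist}
\PP(\tau'<\tau\mid\cF_T)\le C_B\lambda^{-1}(1+U_T)^{1/2}S_T^{L+(1-k)/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $T\le t<\tau'$ and $T_0$ large, \eqref{e:loss} gives
\[
(S_{t+1}^k-S_t^k)\cL_t\le\frac{C\gamma_tS_t^{k-1}}{c_B\lambda}\|\nabla\cL_t\|^2\le\tfrac12\eta_tS_t^k\|\nabla\cL_t\|^2.
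\]
Multiplying the first inequality of \eqref{e:descent} by $S_{t+1}^k$, we find that
\[
U_{t\wedge\tau'}+\tfrac12\sum_{T\le s<t\wedge\tau'}\eta_sS_s^k\|\nabla\cL_s\|^2+C_B\sum_{s\ge t}\gamma_s^2S_s^{p+k},\qquad t\ge T,
\]
is a nonnegative supermartingale. This proves \eqref{e:rate}.

Split $W_{t\wedge\tau'}-W_T$ into its drift and martingale parts. The drift is bounded by the Cauchy--Schwarz inequality, the supermartingale above, and $\sum_{s\ge T}\eta_sS_s^{-k}\le CS_T^{1-k}$. The martingale has conditional second moment at most $C_B\sum_{s\ge T}\gamma_s^2S_s^{2L}\le C_BS_T^{-k}$. Thus
\[
\E\Big[\sup_{t\ge T}\|W_{t\wedge\tau'}-W_T\|\Bigm|\cF_T\Big]\le C_B(1+U_T)^{1/2}S_T^{(1-k)/2}.
\]
By \eqref{e:lip}, $|\Lambda(W)-\Lambda(W_T)|\le C_BS_T^L\|W-W_T\|$ for every $W$. Markov's inequality gives \eqref{e:persist}.
\end{proof}

\section{Proof of convergence}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
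Condition on the samples. Say that random vectors $g^n\in\R^n$ \emph{track} $g\in L^2(\rho)$ if $n^{-1}\sum_i|g^n(i)-g(\theta_i)|^2\to0$ in probability. By the law of large numbers, normalized inner products of tracking vectors converge to those of their limits.

Tracking is preserved by $\sigma$, and by linear combinations whose coefficients converge in probability. It is also preserved by $(h,q)\mapsto\sigma'(h)q$, because for every $N>0$
\[
|\sigma'(h^n)q^n-\sigma'(h)q|\le C|q^n-q|+CN|h^n-h|+C|q|\mathbf 1_{|q|>N}.
\]
The matrix $\tilde J=(J_0(i,j)-m)_{i,j}$ satisfies $\E\|\tilde J\|_{\rm op}^4\le\E\operatorname{tr}((\tilde J\tilde J^\top)^2)=O(n^3)$. So $\|\tilde J\|_{\rm op}/n\to0$ in probability. Consequently, if $g^n$ tracks $g$, then its images under $J_0^n$ and under the adjoint of $J_0^n$ track the constant function $m\ip 1g$.

By \eqref{e:grad}, $J_t-J_0$ is a finite sum of products $\Gamma_u\otimes\phi_{u^-}$ with scalar coefficients. The first $t$ steps of SGD, and the subsequent forward passes, therefore use only a fixed finite number of the operations above. By induction, $a_t^n$ and all $\phi_v(W_t^n)$ track their mean-field counterparts. The outputs and the Gram matrix converge, and the claim follows.
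\end{proof}

\section{Global optimality}

Until Section~\ref{s:final} we consider the mean-field network, with $B$ and $\beta$ fixed. Our goal is the following statement.

\begin{proposition}\label{p:span}
Almost surely on $\{\tau=\infty\}$, $\liminf_{t\to\infty}\Lambda(W_t)>0$.
\end{proposition}

Let $\cH=\R^{d+1}\oplus L^2(\rho)$. The incoming weights of neuron $\theta$, and the vector it reads at the word $v$, are the elements
\[
Z_t(\theta)=\big(w_t(\theta),J_t(\theta,\cdot)\big),\qquad z_v(t)=\big(\hat x_v,\phi_{v^-}(W_t)\big)
\]
of $\cH$. In this notation,
\begin{equation}\label{e:Z}
h_v(\theta)=\ip{Z_t(\theta)}{z_v(t)},\qquad Z_{t+1}(\theta)=Z_t(\theta)-\eta_tr_t\sum_{u\preceq X_t}\Gamma_u(\theta)z_u(t).
\end{equation}
By induction on $t$, all the functions $a_t,w_t,\phi_u,\Gamma_u$ are continuous in $\theta$, and so is $Z_t:\R^{d+2}\to\cH$.

The vectors $z_v(t)$ lie in the ball of radius $C_0=(1+\max_{x\in\cA}|\hat x|^2)^{1/2}$, which is compact and metrizable in the weak topology. Let $\cZ$ be the weak closure of the set of all these vectors. Let $\cK_v\ne\emptyset$ be the set of weak accumulation points of $z_v(t)$ as $t\to\infty$.

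\begin{lemma}\label{l:recur}
Almost surely on $\{\tau=\infty\}$, for all $u\in V$, $\bar z\in\cK_u$ and $\sg\in\{\pm1\}$ there are times $t_j\to\infty$ with $X_{t_j}=u$, $\sg r_{t_j}<0$ and $z_u(t_j)\rightharpoonup\bar z$.
\end{lemma}

\begin{proof}
Let $O$ belong to a fixed countable base of the weak topology of the ball. Set $E_t=\{t<\tau,\ z_u(t)\in O,\ X_t=u,\ \sg r_t<0\}\in\cF_{t+1}$. By \eqref{e:loss}, $\PP(E_t\mid\cF_t)\ge c_B$ whenever $t<\tau$ and $z_u(t)\in O$. L\'evy's extension of the Borel--Cantelli lemma \cite[\S12.15]{wil} says that $E_t$ occurs infinitely often almost surely on $\{\sum_t\PP(E_t\mid\cF_t)=\infty\}$. Apply this to all $O,u,\sg$, and let $O$ shrink to $\bar z$.
\end{proof}

We now fix a trajectory with $\tau=\infty$ for which Lemma~\ref{l:recur} and the last assertion of Lemma~\ref{l:stable} hold. The rest of the proof of Proposition~\ref{p:span} is deterministic. In particular, we never alter the trajectory. We only look for neurons within it.

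\subsection{Expressivity at initialization}

Call $\pi\in\{\pm1\}^V$ a \emph{frozen pattern} if there are a set $\Omega_\pi$ with $\rho(\Omega_\pi)>0$ and a time after which $\phi_v(W_t)=\pi_v$ on $\Omega_\pi$ for all $v\in V$. Let $\cP$ be the finite set of frozen patterns, and put $\pi_\emptyset=0$.

Suppose that for some $\theta$ and $T$,
\begin{equation}\label{e:freeze}
\pi_v\ip{Z_T(\theta)}{z_v(t)}>R\qquad\text{for all }v\in V\text{ and }t\ge T.
\end{equation}
Since $\Gamma_u(\theta)=0$ whenever $|h_u(\theta)|>R$, induction in \eqref{e:Z} shows that $Z_t(\theta)=Z_T(\theta)$ for $t\ge T$. The neuron then displays the pattern $\pi$ forever.

Condition \eqref{e:freeze} holds with $T=0$ and $\pi_v=\sign(w_0(\theta)\cdot\hat x_v)$ as soon as $|w_0(\theta)\cdot\hat x|>R+|m|$ for all letters $x$. As $\rho$ has full support,
\begin{equation}\label{e:affine}
(\sign f(x_v))_{v\in V}\in\cP\qquad\text{for every affine }f:\R^d\to\R\text{ with no zero in }\cA.
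\end{equation}
In particular the constant pattern $\mathbf 1$ is frozen from time $0$, on a set of some measure $c_0>0$. Hence any two hidden states, at any two times, have inner product at least $c_0-1$. Since $\hat x\cdot\hat x'\ge1$ for all letters, we get
\begin{equation}\label{e:pos}
c_0\le\ip z{z'}\le C_0^2\qquad\text{for all }z,z'\in\cZ,
\end{equation}
passing to weak limits in one variable at a time.

\subsection{Neurons with large output weights}

For fixed $t$, formula \eqref{e:grad} and $|\phi_u|\le1$ show that $a_t(\theta)-a_0(\theta)$ and $\|J_t(\cdot,\theta)\|$ are bounded uniformly in $\theta$. Therefore so is $\Gamma_u(\theta)$ for every proper prefix $u$ of $X_t$. With $z=z_{X_t}(t)$, equation \eqref{e:Z} becomes
\begin{equation}\label{e:large}
Z_{t+1}(\theta)=Z_t(\theta)-\eta_tr_t\,a_0(\theta)\,\sigma'(\ip{Z_t(\theta)}z)\,z+O(1),
\end{equation}
where the error bound depends on $t$ and on the trajectory, but not on $\theta$.

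\begin{definition}
A point $\zeta\in\cH$ is \emph{crossed} at time $t$ if for every $\eps>0$ there is $\mu>0$ with the following property. For all sufficiently large $M$ there is a continuous path $\theta:[0,1]\to\R^{d+2}$, with $a_0(\theta(s))=M$, such that $E(s)=Z_t(\theta(s))/M-\zeta$ satisfies
\[
\sup_s\|E(s)\|\le\eps,\qquad\ip{E(0)}{z'}\le-\mu\quad\text{and}\quad\ip{E(1)}{z'}\ge\mu\quad\text{for all }z'\in\cZ.
\]
Let $\cR_t$ be the set of $\zeta$ such that $\alpha\zeta$ is crossed at time $t$ for all sufficiently small $\alpha>0$.
\end{definition}

\begin{lemma}\label{l:kick}\leavevmode
\begin{enumerate}
\item[a)] $\R^{d+1}\times\{0\}\subset\cR_0$, and $\cR_t\subset\cR_{t+1}$ for all $t$.
\item[b)] Let $\zeta\in\cR_t$ and $z=z_{X_t}(t)$. If $\ip\zeta z=0$ and $\sg r_t<0$, where $\sg\in\{\pm1\}$, then $\zeta+\sg\kappa z\in\cR_{t+1}$ for all $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
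Let $\mathbf b=(0,\dots,0,1)\in\R^{d+1}$. Every $z'\in\cZ$ has bias coordinate $1$. So the paths $\theta(s)=(M,M(w+(s-\frac12)\eps\mathbf b))$ show that every $(w,0)$ is crossed at time $0$.

Let $\zeta$ be crossed at time $t$. If $r_t=0$, nothing moves. Otherwise let $\sg=-\sign r_t$. Along a path with $a_0=M$, \eqref{e:large} reads
\[
\frac{Z_{t+1}(\theta(s))}M=\frac{Z_t(\theta(s))}M+\sg\kappa(s)z+O(1/M),\qquad\kappa(s)=\eta_t|r_t|\,\sigma'(\ip{Z_t(\theta(s))}z)\ge0.
\]
If $\ip\zeta z\neq0$, then $\kappa\equiv0$ for small $\eps$ and large $M$, and $\zeta$ is still crossed at time $t+1$.

Suppose $\ip\zeta z=0$, and let $\kappa_*=\eta_t|r_t|\max\sigma'>0$. We claim that $\zeta+\sg\kappa_0z$ is crossed at time $t+1$ for each $\kappa_0\in[0,\kappa_*)$. Applying these statements to $\alpha\zeta$, with $\kappa_0=0$ or $\kappa_0=\alpha\kappa$, then proves the lemma.

We treat $\sg=1$. The other case is symmetric, with the two ends of the path exchanged. Given $\eps$, choose $0<\eps_1<\kappa_*-\kappa_0$ with $C_0\eps_1\le\eps/3$, and with $\eps_1<\kappa_0$ if $\kappa_0>0$. Take the paths and the margin $\mu$ associated with $\zeta$ and a tolerance $\eps_2\le\min(\eps/3,c_0\eps_1/(2C_0))$.

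Along such a path, $\ip{Z_t}z$ goes from below $-M\mu$ to above $M\mu$. For large $M$, the continuous function $\kappa(s)$ therefore vanishes at both ends and attains $\kappa_*$. Let $s_1$ be the first $s$ with $\kappa(s)=\kappa_0+\eps_1$. If $\kappa_0>0$, let $s_0$ be the last $s<s_1$ with $\kappa(s)=\kappa_0-\eps_1$. If $\kappa_0=0$, let $s_0=0$.

On $[s_0,s_1]$ we have $|\kappa(s)-\kappa_0|\le\eps_1$, so the new error
\[
E'(s)=Z_{t+1}(\theta(s))/M-\zeta-\kappa_0z=E(s)+(\kappa(s)-\kappa_0)z+O(1/M)
\]
has norm at most $\eps$. For large $M$ and all $z'\in\cZ$, \eqref{e:pos} gives $\ip{E'(s_1)}{z'}\ge c_0\eps_1/4$. Likewise $\ip{E'(s_0)}{z'}\le-c_0\eps_1/4$ if $\kappa_0>0$, while $\ip{E'(s_0)}{z'}\le-\mu/2$ if $\kappa_0=0$. The restriction of the path to $[s_0,s_1]$ proves the claim.
\end{proof}

Call $\zeta$ \emph{accessible} if there are $t$ and $z_0\in\cZ$ such that $\zeta+sz_0\in\cR_t$ for all sufficiently small $|s|$. An accessible point either yields a frozen pattern or can be moved.

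\begin{lemma}\label{l:alternative}
Let $\zeta$ be accessible.
\begin{enumerate}
\item[a)] If $\ip\zeta\cdot$ has no zero on $\bigcup_u\cK_u$, then it has a constant sign $\pi_u$ on each $\cK_u$, and $\pi\in\cP$.
\item[b)] Let $\bar z\in\cK_u$ satisfy $\ip\zeta{\bar z}=0$, and let $\sg\in\{\pm1\}$. There are $t_j\to\infty$ and $\zeta'_j\to\zeta$ in norm such that $z_u(t_j)\rightharpoonup\bar z$, $\ip{\zeta'_j}{z_u(t_j)}=0$, and $\zeta_j'+\sg\kappa z_u(t_j)$ is accessible for all $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By weak compactness, the sequence $\ip\zeta{z_u(t)}$ does not accumulate at $0$. By Lemma~\ref{l:stable}, its increments tend to $0$. Hence there are signs $\pi_u$, a number $\mu>0$ and a time $T$ with $\pi_u\ip\zeta{z_u(t)}\ge\mu$ for all $u$ and all $t\ge T$. Enlarge $T$ so that $\zeta\in\cR_T$, and take $\alpha>0$ such that $\alpha\zeta$ is crossed at time $T$. For a large $M>2R/(\alpha\mu)$, the set
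\[
\{\theta:\|Z_T(\theta)/M-\alpha\zeta\|<\alpha\mu/(2C_0)\}
\]
is open and nonempty, so it has positive measure. Its elements satisfy \eqref{e:freeze}.

b) Take the times $t_j$ of Lemma~\ref{l:recur}, and $z_0$ from the definition of accessibility. Set
\[
\zeta_j'=\zeta-\frac{\ip\zeta{z_u(t_j)}}{\ip{z_0}{z_u(t_j)}}\,z_0.
\]
The coefficient of $z_0$ tends to $0$ by \eqref{e:pos}, so $\zeta'_j\in\cR_{t_j}$ for large $j$. By Lemma~\ref{l:kick}b), the open ray $\{\zeta_j'+\sg\kappa z_u(t_j):\kappa>0\}$ lies in $\cR_{t_j+1}$. All its points are therefore accessible.
\end{proof}

\subsection{Creation of expressivity during training}

The next lemma is the core of the argument. It differs from the perceptron theorem in that a correction is available only when a point lies exactly on the decision boundary. We must therefore keep the desired signs at every stage, and rule out infinitely many corrections of vanishing size.

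\begin{lemma}\label{l:perceptron}
Let $v\in Q\subset V$ with $|Q|\ge2$, and fix $\bar z_u\in\cK_u$ for $u\in Q$. Let $\sg\in\{\pm1\}^V$ satisfy $\sg_v=1$ and $\sg_u=-1$ for $u\in Q\setminus\{v\}$. Assume that
\begin{enumerate}
\item[(i)] there are $\zeta^*\in\cH$, $\mu>0$ and $T_*$ with $\sg_u\ip{\zeta^*}{z_u(t)}\ge\mu$ for all $u\in V$ and $t\ge T_*$;
\item[(ii)] there is an accessible $\zeta_0$ with $\sg_u\ip{\zeta_0}{\bar z_u}>0$ for all $u\in Q$.
\end{enumerate}
Then some $\pi\in\cP$ agrees with $\sg$ on $Q$.
\end{lemma}

\begin{proof}
For $u\in Q$ put $g_u(\zeta)=\sg_u\ip\zeta{\bar z_u}$, and let
\[
g(\zeta)=g_v(\zeta)+\min_{u\in Q\setminus\{v\}}g_u(\zeta).
\]
Call $\zeta$ \emph{admissible} if it is accessible, all $g_u(\zeta)\ge0$, and $g(\zeta)>0$. Starting from $\zeta_0$, we construct admissible points $\zeta_j$.

\smallskip\noindent\textbf{Step 1: one correction.} If $g_u(\zeta_j)=0$ for some $u\in Q$, choose such a $u$ and put $\bar z=\bar z_u$. We call this step a \emph{reflection}. Otherwise, choose any $u\in V$ and $\bar z\in\cK_u$ with $\ip{\zeta_j}{\bar z}=0$. If there is none, Lemma~\ref{l:alternative}a) provides the required pattern, and we stop.

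In both cases, $g_{u'}(\zeta_j)>0$ for all $u'\in Q$ with $\sg_{u'}=-\sg_u$. For a reflection this follows from $g(\zeta_j)>0$.

Let $\Pi_Q$ be the orthogonal projection onto the span of $\{\bar z_{u'}:u'\in Q\}$, which has finite rank. For any $\eps_j>0$, Lemma~\ref{l:alternative}b) gives $\zeta'$ and $z=z_u(t)$, with $t\ge T_*$, such that
\begin{equation}\label{e:approx}
\ip{\zeta'}z=0,\qquad\|\zeta'-\zeta_j\|+\|\Pi_Q(z-\bar z)\|\le\eps_j,
\end{equation}
and $\zeta'+\sg_u\kappa z$ is accessible for all $\kappa>0$. By \eqref{e:pos}, as $\kappa$ grows, the functions $g_{u'}$ with $\sg_{u'}=\sg_u$ increase at rate at least $c_0$. The others decrease at rate at most $C_0^2$. Let $\kappa_j$ be the largest $\kappa\le1$ at which all the decreasing ones are nonnegative, and set
\[
\zeta_{j+1}=\zeta'+\sg_u\kappa_jz.
\]
As $\eps_j\to0$ with $\zeta_j$ fixed, $\kappa_j$ stays bounded away from $0$. So for small $\eps_j$, all the increasing functions are strictly positive at $\zeta_{j+1}$, and this point is admissible. We choose such an $\eps_j$, requiring also
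\begin{equation}\label{e:eps}
\eps_j\le2^{-j}\min\big(1,g(\zeta_j)/(4C_0)\big).
\end{equation}
Note that if $\kappa_j<1$, the next step is a reflection at a word of the opposite sign.

It remains to show that the construction stops. Suppose that it does not.

\smallskip\noindent\textbf{Step 2: the total length is finite.} Let $\Sigma_j=\sum_{i<j}\kappa_i$. By \eqref{e:approx} and $\kappa_j\le1$, we have $\|\zeta_{j+1}\|^2\le(\|\zeta_j\|+2^{-j})^2+C_0^2\kappa_j$. By (i), $\ip{\zeta_{j+1}}{\zeta^*}\ge\ip{\zeta_j}{\zeta^*}+\mu\kappa_j-2^{-j}\|\zeta^*\|$. Iterating these inequalities gives
\[
\|\zeta_j\|\le\|\zeta_0\|+2+C_0\sqrt{\Sigma_j},\qquad\ip{\zeta_j}{\zeta^*}\ge\mu\Sigma_j-(\|\zeta_0\|+2)\|\zeta^*\|.
\]
By the Cauchy--Schwarz inequality, $\Sigma_j$ is bounded.

\smallskip\noindent\textbf{Step 3: reflections cannot accumulate.} By Step 2, $\zeta_j$ converges in norm to some $\zeta_\infty$, and $\kappa_j<1$ for large $j$. All late steps are thus reflections with alternating signs. Let $Q_\infty$ be the set of words used infinitely often. It contains $v$ and at least one other word of $Q$.

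Let $\Pi$ project onto the span of $\{\bar z_u:u\in Q_\infty\}$. For each $u\in Q_\infty$, $g_u(\zeta_j)=0$ infinitely often. Hence $\Pi\zeta_\infty=0$.

On the other hand, $0<g(\zeta_j)\le2C_0\|\Pi\zeta_j\|$. For large $j$, the word $u$ used at step $j$ is in $Q_\infty$, and $\bar z_u$ is orthogonal to $\Pi\zeta_j$. By \eqref{e:approx} and \eqref{e:eps},
\[
\|\Pi\zeta_{j+1}\|\ge\|\Pi\zeta_j+\sg_u\kappa_j\bar z_u\|-\eps_j\ge(1-2^{-j-1})\|\Pi\zeta_j\|.
\]
So $\|\Pi\zeta_j\|$ stays bounded away from $0$, a contradiction.
\end{proof}

We now verify the two hypotheses. Call $u,u'\in V\cup\{\emptyset\}$ \emph{separated} if $\pi_u\ne\pi_{u'}$ for some $\pi\in\cP$.

\begin{lemma}\label{l:new}
Let $Q\subset V$ be nonempty. Suppose that any two distinct words of $Q$ with the same last letter have separated parents. Then some $\pi\in\cP$ equals $+1$ at exactly one word of $Q$.
\end{lemma}

\begin{proof}
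Let $\cA_Q=\{x_u:u\in Q\}$. If $|\cA_Q|\ge2$, take an edge of its convex hull (the hull itself if it is a segment). Let $x$ be an endpoint of the edge, and let $x'$ be the nearest other point of $\cA_Q$ on the edge. Let $f_0$ be an affine function that vanishes on the edge and is negative on the rest of $\cA_Q$. If instead $\cA_Q=\{x\}$, let $x'$ be any other letter and let $f_0=0$.

In both cases there is an affine $f_1$ with $f_1(x)=0$ and $f_1<0$ on $\cA_Q\setminus\{x\}$. Let $Q_x$ be the set of words of $Q$ that end in $x$. If $|Q_x|=1$, apply \eqref{e:affine} to $f_1$ plus a small positive constant. So assume $|Q_x|\ge2$.

Fix $\bar z_u=(\hat x_u,\bar\phi_u)\in\cK_u$ for $u\in Q$. For $\pi\in\cP$ we have $\ip{\mathbf 1_{\Omega_\pi}}{\bar\phi_u}=\rho(\Omega_\pi)\pi_{u^-}$. By the separation hypothesis, the vectors $\bar\phi_u$, $u\in Q_x$, are distinct. Let $v\in Q_x$ maximize $\|\bar\phi_v\|$. Then $\bar\phi_v\ne0$, so $v^-\ne\emptyset$, and there is $c\in(0,1)$ with
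\begin{equation}\label{e:c}
\ip{\bar\phi_v}{\bar\phi_u}<c<\|\bar\phi_v\|^2\qquad\text{for all }u\in Q_x\setminus\{v\}.
\end{equation}
We apply Lemma~\ref{l:perceptron} with this $v$.

\smallskip\noindent\textbf{Hypothesis (i).} Let $\psi=\sum_{\pi\in\cP}\pi_{v^-}\mathbf 1_{\Omega_\pi}/\rho(\Omega_\pi)$. Let $w^*\in\R^{d+1}$ be the coefficient vector of the affine function $Nf_1-|\cP|+b$, where $N>0$ and $b\in(0,1)$. Put $\zeta^*=(w^*,\psi)$. For all large $t$ and all $u\in V$,
\[
\ip{\zeta^*}{z_u(t)}=Nf_1(x_u)+b-\Big(|\cP|-\sum_{\pi\in\cP}\pi_{v^-}\pi_{u^-}\Big),
\]
which does not depend on $t$. This number equals $b$ at $u=v$. It is at most $b-1$ on $Q_x\setminus\{v\}$, by separation. For $N$ large it is negative on $Q\setminus Q_x$, whatever $b$ is. Choose $b$ so that it vanishes at no word of $V$, and let $\sg_u$ be its sign.

\smallskip\noindent\textbf{Hypothesis (ii).} By Lemma~\ref{l:recur} and \eqref{e:c}, there is a time $t_1$ with $X_{t_1}=v$ and $r_{t_1}<0$ such that $\varphi=\phi_{v^-}(W_{t_1})$ satisfies
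\[
\ip\varphi{\bar\phi_u}<c<\ip\varphi{\bar\phi_v}\qquad\text{for all }u\in Q_x\setminus\{v\}.
\]
The vectors $\hat x$ and $\hat x'$ are linearly independent. Choose $w_1\in\R^{d+1}$ with $w_1\cdot\hat x=|\hat x|^2$ and $w_1\cdot\hat x'=0$.

The point $(w_1-\hat x,0)\in\cR_0$ is orthogonal to $z_v(t_1)=(\hat x,\varphi)$. Lemma~\ref{l:kick} gives $(w_1,\varphi)\in\cR_{t_1+1}$. This point is orthogonal to $(\hat x',0)$, the vector read at the one-letter word $x'$. By Lemma~\ref{l:recur}, that word is later sampled with $r_t>0$. So
\[
\zeta_0=(w_1-\kappa\hat x',\varphi)
\]
is accessible for every $\kappa>0$. Take $\kappa=(|\hat x|^2+c)/(\hat x\cdot\hat x')$, and let $f$ be the affine function with coefficient vector $w_1-\kappa\hat x'$. Then $\ip{\zeta_0}{\bar z_u}=f(x_u)+\ip\varphi{\bar\phi_u}$, and
\[
f(x)=-c>-1,\qquad f(x')=-\kappa|\hat x'|^2<-|\hat x||\hat x'|\le-1.
\]
The signs on $Q_x$ are therefore correct. Since $f$ decreases from $x$ to $x'$, we have $f<-1$ at every other letter of $\cA_Q$ on the edge. Adding a large multiple of the coefficient vector of $f_0$ to $w_1$ preserves the two constraints on $w_1$, and makes $f<-1$ on the rest of $\cA_Q$. As $|\ip\varphi{\bar\phi_u}|\le1$, the signs on $Q\setminus Q_x$ are correct as well.
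\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:span}]
We first show that all distinct $u,u'\in V\cup\{\emptyset\}$ are separated, by induction on the smaller of their lengths. If one of them is empty, the pattern $\mathbf 1$ separates them. Otherwise, either their last letters differ, or their parents are distinct and separated by induction. In both cases Lemma~\ref{l:new} applies to $Q=\{u,u'\}$ and separates them.

Lemma~\ref{l:new} now applies to every nonempty $Q\subset V$. Suppose that a nonzero $\xi\in\R^V$ is orthogonal to $\cP$, and let $Q$ be its support. Take $\pi\in\cP$ equal to $+1$ at a single word $v$ of $Q$. Then $0=\xi\cdot(\pi+\mathbf 1)=2\xi_v$, a contradiction. Hence $\cP$ spans $\R^V$.

The sets $\Omega_\pi$ are disjoint. So for all large $t$ and all $\xi\in\R^V$,
\[
\Big\|\sum_v\xi_v\phi_v(W_t)\Big\|^2\ge\sum_{\pi\in\cP}\rho(\Omega_\pi)(\xi\cdot\pi)^2.
\]
The right side is a positive definite quadratic form that does not depend on $t$.
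\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:final}

Put $\eps=\delta/8$. By Assumption~\ref{a:model}b) and Jensen's inequality, $\E\int e^3dP$ is bounded uniformly in $n$. Choose $K$ so that the mean-field initialization is $K$-bounded, and each finite one is $K$-bounded with probability at least $1-\eps$. By Lemma~\ref{l:stable}, choose $B$ and $\beta_0$ so that $\PP(\tau<\infty)\le\eps$ for every $K$-bounded initialization and every $\beta\le\beta_0$. Fix such a $\beta$.

Consider first $n=\infty$. By Proposition~\ref{p:span}, there are $\lambda>0$ and $T_1\ge T_0(K,B,\beta,\lambda)$ such that, with probability at least $1-2\eps$, we have $\tau=\infty$ and $\Lambda(W_t)\ge3\lambda$ for all $t\ge T_1$. On that event $U_t\le BS_{T_1}^k$ for $t\le T_1$. By \eqref{e:rate}, there is $D_1$ such that
\begin{equation}\label{e:mf}
\PP\Big(\sup_{t\ge0}U_t<D_1,\ \ \inf_{t\ge T_1}\Lambda(W_t)\ge3\lambda\Big)\ge1-3\eps.
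\end{equation}

Since $k>2L+1$, we can fix $T\ge T_1$ so large that the right side of \eqref{e:persist} is at most $\eps$ whenever $U_T\le D_1$. By \eqref{e:mf} and Theorem~\ref{t:limit}, there is $n_0$ such that for all $n_0\le n\le\infty$,
\[
\PP\big(S_T^k\cL(W^n_T)\le D_1,\ \ \Lambda(W^n_T)\ge2\lambda\big)\ge1-4\eps.
\]
Let $D=\max(BS_T^k,(D_1+C_B)/\eps)$. From this event we discard, in turn, the following events for the network of width $n$:
\begin{itemize}
\item the initialization is not $K$-bounded;
\item $\tau<\infty$;
\item $\tau'<\tau$;
\item $\sup_{T\le t<\tau'}U_t>D$.
\end{itemize}
Each removal costs probability at most $\eps$, by the choice of $K$, Lemma~\ref{l:stable}, \eqref{e:persist} and \eqref{e:rate} respectively, the last three applied conditionally on the initialization. The remaining event has probability at least $1-\delta$. On it $\tau'=\infty$, so $\Lambda(W_t^n)\ge\lambda$ for all $t\ge T$, and $S_t^k\cL(W^n_t)\le D$ for all $t\ge0$. \qed

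\end{document}
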